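# Gaussian Approximation for Q-Learning with Singular Covariance: Exact Rates and Lower Bounds for All Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaged Q-learning approaches its Gaussian limit in Wasserstein distance at rate $\widetilde O(n^{-1/4})$ in the asynchronous setting and $\widetilde O(n^{-1/2})$ in the synchronous setting, provided that the limiting covariance is positive definite. A single deterministic transition violates this condition. Liu (2026) left open whether it can be relaxed while keeping sharp rates. We show that removing it makes both rates slower, and we determine by how much.

On fixed three-state MDPs, no nonincreasing stepsize schedule, and no schedule required to work at all horizons, beats $n^{-1/6}$ asynchronously or $n^{-1/4}$ synchronously. For arbitrary schedules tuned to the horizon, the barriers are $n^{-1/4}$ and $n^{-1/3}$. All four rates are attained, without logarithmic factors and without a covariance assumption. For polynomial stepsizes, we also classify MDPs with unique optimal actions by their rates. The loss occurs when a state-action pair with zero Bellman variance can lead to an optimal pair with positive Bellman variance.

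## 1 Introduction

Q-learning [WD92] estimates the optimal action-value function $Q^\star$ from sampled transitions. Statistical inference for it usually rests on the Polyak–Ruppert average $\bar Q_n$ [PJ92]. The normalized error $X_n=\sqrt n(\bar Q_n-Q^\star)$ has a Gaussian limit $Z_\infty\sim\mathcal N(0,\Sigma_\infty)$. We study the distance $\delta_n=W_1(X_n,Z_\infty)$.

The first bound for asynchronous Q-learning was $\widetilde O(n^{-1/6})$ [Liu26a], and [RSUN26] obtained the same exponent over rectangles. Liu [Liu26b] improved it to $\widetilde O(n^{-1/4})$, obtained $\widetilde O(n^{-1/2})$ for synchronous sampling, and proved matching lower bounds for polynomial stepsizes. For general stochastic approximation, [ZX26] proves the rate $n^{-1/4}$ in $W_p$ under Markovian noise. For linear recursions, [BMNS26] proves $n^{-1/2}$ in convex distance under independent noise, and [CQZ26] treats the scalar Markovian case.

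These results concern nondegenerate Gaussian limits. For Q-learning, $\Sigma_\infty\succ0$ means that the optimal value of the next state has positive variance at every state-action pair. One reset action or one deterministic move violates this. Relaxing the condition is listed as an open direction in [Liu26b, Section 5]. We therefore ask:

> *Which rates are possible when $\Sigma_\infty$ may be singular, and can better stepsizes repair the loss?*

### 1.1 Overview of Main Results

Our first results give the optimal worst-case rates up to constant factors (Theorems 1, 2, 4 and 5).

| Stepsize schedules | Asynchronous | Synchronous |
|---|---|---|
| Nonincreasing, possibly depending on $n$ | $n^{-1/6}$ | $n^{-1/4}$ |
| Arbitrary, one sequence for all $n$ | $n^{-1/6}$ | $n^{-1/4}$ |
| Arbitrary, depending on $n$ | $n^{-1/4}$ | $n^{-1/3}$ |

The lower bounds in each column hold on one fixed MDP. They allow any deterministic stepsizes in $[0,1]$, including pauses and bursts of large steps. In particular, the exponent $1/6$ of [Liu26a] is optimal in the worst case for the usual schedules.

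Our second results treat each MDP separately, with stepsizes of order $t^{-\beta}$ (Theorems 3 and 6). Say that an MDP *leaks* if a pair with zero Bellman variance can lead to an optimal pair with positive Bellman variance. For asynchronous sampling and $\beta>1/2$, every leaking MDP satisfies
$$
\delta_n\asymp\underbrace{n^{(\beta-1)/2}}_{\text{fluctuations outside the support of }Z_\infty}+\underbrace{\|v\|\,n^{1/2-\beta}}_{\text{Markovian bias}},
$$
where $v$ is an explicit vector. Without a leak, the first term is $n^{\beta-1}$, and the rates of [Liu26b] survive even when $\Sigma_\infty$ is singular. In the synchronous setting, an intermediate class of MDPs has optimal rate $n^{-1/3}$, attained at the unusual exponent $\beta=1/3$.

The loss has a simple source. The finite-sample covariance exceeds its limit by order $n^{\beta-1}$ [She+25, WLWR26, Liu26b]. Where the limiting variance is zero, this changes the standard deviation by the square root of that amount. The exponent $(1-\beta)/2$ also appears in the lower bounds of [LLZ26], which concern the whole partial-sum path under polynomial stepsizes. The order-$\alpha_t$ Markovian bias is known from [HCX22, LM24, Liu26b]. The main difficulty here is that such expansions are unavailable for arbitrary schedules. We replace them by conditional Khintchine inequalities and a counting argument.

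## 2 Preliminaries

Consider a finite MDP with rewards $r\in[0,1]$, discount $\gamma\in(0,1)$ and $d$ state-action pairs. Let $\mathbf u_i$ be the basis vector of pair $i$. Write $V(q)(s)=\max_aq(s,a)$ and $V^\star=V(Q^\star)$. Updating pair $i$ with a sampled next state $s'$ means setting
$$
Q_{t+1}(i)=(1-\alpha_t)Q_t(i)+\alpha_t\{r(i)+\gamma V(Q_t)(s')\}.
$$
The initial vector $Q_0\in[0,(1-\gamma)^{-1}]^d$ is deterministic. We write $\Delta_t=Q_t-Q^\star$ and $X_n=n^{-1/2}\sum_{k=1}^n\Delta_k$.

In the **asynchronous** setting, a fixed behavior policy generates $Y_t=(s_t,a_t,s_{t+1})$, and only $(s_t,a_t)$ is updated. Let $K$ and $\bar\mu$ be the kernel and stationary law of $Y_t$. Let $\mu$ be the stationary law of $(s_t,a_t)$, and put $D=\operatorname{diag}(\mu)$.

In the **synchronous** setting, every pair is updated with an independent sample. Here $Y_t$ is the block of samples, $\bar\mu$ is its law, and $D=I$.

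**Assumption 1 (asynchronous setting only).** Over admissible triples $y$, we have $\sup_y\|K^j(y,\cdot)-\bar\mu\|_{\rm TV}\le C_{\rm mix}e^{-c_{\rm mix}j}$. Moreover, $\rho=\min_i\mu(i)>0$.

**Assumption 2.** Each state $s$ has a unique optimal action $\pi^\star(s)$, and all other actions are worse by at least $\kappa>0$.

Under Assumption 1, this is equivalent to the quadratic remainder assumption of [Liu26b], by Lemma A.2 there. Both assumptions are in force throughout.

Let $P^\star_{i,(s',a')}=P(s'\mid i)\mathbf 1\{a'=\pi^\star(s')\}$. Summing over the pairs $i$ updated at time $t$, each with its sample $s'$, define
$$
A_t=\sum_i\mathbf u_i(\mathbf u_i-\gamma\mathbf u_{s',\pi^\star(s')})^\top,\qquad
\varepsilon_t=\sum_i\mathbf u_i\{r(i)+\gamma V^\star(s')-Q^\star(i)\}.
$$
The $\varepsilon_t$ are bounded martingale differences for $\mathcal F_t=\sigma(Y_0,\dots,Y_t)$. The stationary mean of $A_t$ is $A=D(I-\gamma P^\star)$. The stationary covariance $S$ of $\varepsilon_t$ is diagonal, with
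$$
S_{ii}=D_{ii}\gamma^2\operatorname{Var}_{P(\cdot\mid i)}(V^\star),\qquad\text{and}\qquad\Sigma_\infty=A^{-1}SA^{-\top}.
$$

A *schedule* is any deterministic sequence $\alpha_t\in[0,1]$. Our upper bounds use $\alpha_t=c_0\tau_t^{-\beta}$, where $0<\beta<1$, $b\ge1$, $0<c_0\le b^\beta$, and
$$
\tau_t=t+b\quad(\textit{polynomial}),\qquad\text{or}\qquad\tau_t=\min(t,n-t)+b\quad(\textit{folded}).
$$

**Notation.** Unmarked norms are Euclidean or operator norms. Constants $c,C>0$ may change between lines and never depend on time indices or on $n$. The relations $\lesssim,\gtrsim,\asymp$ hold up to such constants for all large $n$. For $s\le t$, put $\Lambda_{s,t}=\Lambda_{t,s}=\sum_{s\le u<t}\alpha_u$.

## 3 Main Results

The theorems in this section concern asynchronous sampling. The definitions apply to both settings.

### 3.1 Silent Pairs and Leaks

Call pair $i$ *noisy* if $S_{ii}>0$, and *silent* otherwise. Since $AZ_\infty\sim\mathcal N(0,S)$, the function $q\mapsto|(Aq)_j|$ vanishes at $Z_\infty$ when $j$ is silent. Hence
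$$
\mathbb E|(AX_n)_j|\le\|A\|\,\delta_n\qquad\text{for every silent }j.\tag{1}
$$
The MDP *leaks* if $P^\star_{ji}>0$ for some silent $j$ and noisy $i$.

Define
$$
\Psi(y)=\sum_{k\ge1}\mathbb E[A-A_k\mid Y_0=y],\qquad\zeta_t=A-A_t+\Psi(Y_t)-\Psi(Y_{t-1}).
$$
Then $\Psi$ is bounded, and $(\zeta_t)_{t\ge1}$ is a martingale difference sequence. Put
$$
v=\mathbb E_{\bar\mu}[\Psi(Y_0)\varepsilon_0],\qquad
\mathcal X=\int_0^\infty e^{-As}Se^{-A^\top s}ds,\qquad
\mathcal Y=\mathbb E_{\bar\mu}[\zeta_1\mathcal X\zeta_1^\top].
$$
These describe the bias, the covariance of a single iterate, and the multiplicative noise. In the synchronous setting, $\Psi=0$ and $v=0$.

### 3.2 Upper Bound

**Theorem 1.** *For $n\ge2$, the polynomial schedule with $\beta=2/3$ gives $\delta_n\le Cn^{-1/6}$. The folded schedule with $\beta=3/4$ gives $\delta_n\le Cn^{-1/4}$. The constant depends only on $d,\gamma,\rho,\kappa,C_{\rm mix},c_{\rm mix},c_0,b$.*

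The proof compares $AX_n$ with $d$ independent scalar sums, one for each pair. It never inverts a covariance matrix.

### 3.3 Lower Bound

Take states $\{0,+,-\}$, actions $\{1,2\}$ and $\gamma=1/2$. Define the MDP $\mathcal M_1$ as follows.

| Pair | Next state | Reward | $Q^\star$ | $Q_0$ |
|---|---|---|---|---|
| $(0,1)$ | $+$ or $-$, equally likely | $5/8$ | $3/2$ | $3/2$ |
| $(+,1)$ | $+$ | $1$ | $2$ | $2$ |
| $(-,1)$ | $-$ | $3/4$ | $3/2$ | $3/2$ |
| $(s,2)$, any $s$ | $0$ | $0$ | $3/4$ | $0$ |

The behavior policy is uniform and $s_0=0$. Each step resets the chain with probability $1/2$, and every pair is reachable, so Assumption 1 holds. Action 1 is optimal with gap $3/4$.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that, on $\mathcal M_1$, for every schedule and every $n\ge n_0$:*

1. *$\max_{cn\le m\le n}\delta_m\ge cn^{-1/6}$;*
2. *$\delta_n\ge cn^{-1/6}$ if $\alpha_0\ge\dots\ge\alpha_{n-1}$;*
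3. *$\delta_n\ge cn^{-1/4}$.*

The constants do not depend on the schedule, so the schedule may be chosen knowing both $n$ and the MDP.

Two reset pairs make conflicting demands. The pair $(-,2)$ is visited only after a low outcome at $(0,1)$. It therefore acquires a bias of fixed sign, which forces many stepsizes to be small. The pair $(0,2)$ must follow the fluctuations of $Q_t(0,1)$ closely, by (1), and small stepsizes make it lag.

**Corollary 1.** *Consider all instances with three states, two actions and $\gamma=1/2$ that satisfy Assumptions 1 and 2 with fixed constants, weak enough to include a neighborhood of $\mathcal M_1$. The minimax value of $\delta_n$ is of order $n^{-1/6}$ over nonincreasing schedules and $n^{-1/4}$ over all schedules. Both statements remain true when the class is restricted to $\Sigma_\infty\succ0$.*

*Proof.* Only the last claim needs an argument. Mix every transition row of $\mathcal M_1$ with the uniform law, with weight $\eta$. For small $\eta>0$, the rows have full support and $V^\star$ is nonconstant, so $\Sigma_\infty\succ0$. For fixed $n$ and a fixed schedule, the laws of $X_n$ and $Z_\infty$ are $W_1$-continuous in $\eta$. Let $\eta\downarrow0$. ∎

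Thus the constant in the $\widetilde O(n^{-1/4})$ bound of [Liu26b] must depend on how close $\Sigma_\infty$ is to being singular.

### 3.4 The Rate on Each MDP

**Theorem 3.** *Fix an instance with $S\ne0$ and a polynomial schedule.*

1. *If the MDP leaks, then for every $\beta\in(0,1)$,*
$$
\delta_n\gtrsim n^{(\beta-1)/2}+n^{-\beta/2}+\|v\|n^{1/2-\beta}.
$$
*The reverse inequality holds for $\beta\ge1/2$.*
2. *If it does not leak, then $\delta_n\asymp n^{\beta-1}+\|v\|n^{1/2-\beta}$ for $\beta>1/2$. If $v\ne0$ and $\beta\le1/2$, then $\delta_n\gtrsim1$. If $v=0$ and $\beta=1/2$, then $\delta_n\lesssim n^{-1/2}\log n$.*

Optimizing over $\beta$ gives the following rates.

| | $v\ne0$ | $v=0$ |
|---|---|---|
| Leak | $\Theta(n^{-1/6})$ at $\beta=2/3$ | $\Theta(n^{-1/4})$ at $\beta=1/2$ |
| No leak | $\Theta(n^{-1/4})$ at $\beta=3/4$ | $\widetilde O(n^{-1/2})$ at $\beta=1/2$ |

## 4 Synchronous Q-Learning

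Independent sampling removes the Markovian bias. Large stepsizes are now penalized by multiplicative noise.

### 4.1 Upper Bound

**Theorem 4.** *For $n\ge2$, the polynomial schedule with $\beta=1/2$ gives $\delta_n\le Cn^{-1/4}$. The folded schedule with $\beta=2/3$ gives $\delta_n\le Cn^{-1/3}$. The constant depends only on $d,\gamma,\kappa,c_0,b$.*

### 4.2 Lower Bound

Let $\mathcal M_2$ agree with $\mathcal M_1$, except that $(-,2)$ moves to $0$ or $-$ with equal probability. Since $V^\star(0)=V^\star(-)$, this pair remains silent and $Q^\star$ is unchanged.

**Theorem 5.** *On $\mathcal M_2$ with synchronous sampling, Theorem 2 holds with $n^{-1/4}$ in parts 1 and 2, and with $n^{-1/3}$ in part 3.*

Corollary 1 carries over with these exponents and the same proof.

### 4.3 The Rate on Each MDP

Let $\mathcal R$ be the range of $\mathcal X$. It is the smallest $A$-invariant subspace containing $\mathbf u_i$ for all noisy $i$. Under synchronous sampling, $\mathcal Y_{kk}>0$ exactly when some vector in $\mathcal R$ is nonconstant on the support of row $k$ of $P^\star$. In particular, $\mathcal Y_{kk}=0$ when pair $k$ has a deterministic transition.

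**Theorem 6.** *Fix an instance with $S\ne0$ and a polynomial schedule. If the MDP leaks, then for every $\beta\in(0,1)$,*
$$
\delta_n\asymp n^{(\beta-1)/2}+
\begin{cases}
n^{-\beta/2},&\mathcal Y_{jj}>0\text{ for some silent }j,\\
n^{-\beta},&\mathcal Y\ne0\text{ and }\mathcal Y_{jj}=0\text{ for all silent }j,\\
0,&\mathcal Y=0.
\end{cases}
$$
*If it does not leak, then $\delta_n\asymp n^{\beta-1}$ for $\beta>1/2$, and $\delta_n\lesssim n^{-1/2}\log n$ for $\beta=1/2$.*

The best rates in the first two cases are $n^{-1/4}$ and $n^{-1/3}$.

**Remark.** Take one action, $P=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix}$ and $r=(0,1)^\top$. State 1 is noisy, state 2 is silent, and $\mathcal R=\mathbb R^2$. Asynchronously, $v_2=\frac{2\gamma}3\mathbb E_{\bar\mu}[\varepsilon_0(1)\mathbf 1\{s_1=2\}]>0$. For tabular TD(0) on this chain, the best polynomial stepsizes therefore give exactly $n^{-1/6}$ asynchronously and $n^{-1/3}$ synchronously.

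## 5 Conclusion and Future Work

Positive definiteness can be replaced by the absence of leaks at no cost in the rate. It cannot be dropped altogether, and we have determined how much of the loss a deterministic schedule can recover.

Our lower bounds concern uniform averaging with a stepsize shared by all pairs. They do not cover visit-count or data-dependent stepsizes. Since the loss comes from silent pairs that respond too slowly, stepsizes adapted to the Bellman variance of each pair are a natural next question.

## References

- [Bil61] P. Billingsley. Statistical methods in Markov chains. *Ann. Math. Statist.* 32, 1961.
- [BMNS26] B. Butyrin, E. Moulines, A. Naumov, S. Samsonov. Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442.
- [Cha08] S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36, 2008.
- [CQZ26] Z.-J. Cai, Y.-J. Qin, Z.-S. Zhang. Berry–Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538.
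- [Gol10] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38, 2010.
- [HCX22] D. Huo, Y. Chen, Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.
- [Liu26a] X. Liu. Central limit theorems for asynchronous averaged Q-learning. *L4DC*, PMLR 331, 2026.
- [Liu26b] X. Liu. Sharp Gaussian approximation for Q-learning. arXiv:2611.19850.
- [LLZ26] X. Li, J. Liang, Z. Zhang. Weak convergence rates for partial-sum processes of nonlinear stochastic approximation. arXiv:2609.40338.
- [LM24] C. K. Lauand, S. Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834.
- [PJ92] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.
- [RSUN26] A. Rubtsov, S. Samsonov, V. Ulyanov, A. Naumov. Gaussian approximation for asynchronous Q-learning. arXiv:2604.07323.
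- [She+25] M. Sheshukova et al. Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv:2502.06719.
- [Wai19] M. Wainwright. Stochastic approximation with cone-contractive operators. arXiv:1905.06265.
- [WD92] C. Watkins, P. Dayan. Q-learning. *Machine Learning* 8, 1992.
- [WLWR26] W. Wu, G. Li, Y. Wei, A. Rinaldo. Statistical inference for policy evaluation with temporal difference learning. *Reinforcement Learning Journal*, 2026.
- [ZX26] Y. Zhang, Q. Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.

## A Proofs of Theorems 1 and 4

The schedule is polynomial or folded, with any $\beta\in(0,1)$. Constants depend only on the parameters listed in the theorems, on $\beta$, and on the exponents used below. As in [Liu26b], we use a fixed-policy recursion and the Poisson equation. Define
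$$
e_0=\Delta_0,\qquad e_{t+1}=(I-\alpha_tA_t)e_t+\alpha_t\varepsilon_t,\qquad F_n=n^{-1/2}\sum_{k=1}^ne_k.
$$
Both $e_t$ and $\Delta_t$ have maximum norm at most $(1-\gamma)^{-1}$. Let $\Gamma_{s,t}=(I-\alpha_{t-1}A_{t-1})\cdots(I-\alpha_sA_s)$, and let $\Phi_{s,t}$ be the same product with $A$ in place of each $A_u$. Row sums give $\|\Phi_{s,t}\|_\infty\le e^{-c\Lambda_{s,t}}$. Put
$$
W_t=\alpha_t\sum_{k=t+1}^n\Phi_{t+1,k},\qquad\Theta_t=I-AW_t,\qquad\eta_t=\varepsilon_t+\zeta_te_t.
$$

**Proposition A.1.**

1. *For each $p\ge2$, $\|\Gamma_{s,t}\|_{L^p}\le Ce^{-c\Lambda_{s,t}}$ and $\|e_t\|_{L^p}\le C\sqrt{\alpha_t}$. Also, $\mathbb E\|X_n-F_n\|\le Cn^{-1/2}$.*
2. *We have $\Theta_t=\Phi_{t+1,n+1}+O(\tau_t^{\beta-1})$, $\sum_{t<n}\Theta_t=O(1)$, and $\sum_{t<n}\alpha_t\|\Theta_t\|\le C\log n$.*
3. *Pathwise, $AF_n=M_n+R_n+O(n^{-1/2}\log n)$, where*
$$
M_n=\frac1{\sqrt n}\sum_{t=1}^{n-1}(I-\Theta_t)\eta_t,\qquad
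R_n=\frac1{\sqrt n}\sum_{t<n}\alpha_t\Psi(Y_t)(\varepsilon_t-A_te_t).
$$

**Proposition A.2.** *The distance $W_1(n^{-1/2}\sum_{t<n}\varepsilon_t,\mathcal N(0,S))$ is at most $Cn^{-1/4}$ asynchronously and $Cn^{-1/2}$ synchronously.*

We repeatedly use the following bounds, valid for each fixed real $q$ and $a>0$:
$$
\tau_s^q\le C\tau_t^qe^{a\Lambda_{s,t}},\qquad\sum_{s=0}^n\tau_s^qe^{-a\Lambda_{s,t}}\le C\tau_t^q/\alpha_t.\tag{2}
$$
For the first, $|q\log(\tau_{u+1}/\tau_u)|\le2|q|/\tau_u$, and this is at most $a\alpha_u$ for all but boundedly many $u$. For the second, apply the first with $q+\beta$ and $a/2$. Then use $\sum_s\alpha_se^{-a\Lambda_{s,t}/2}\le C$, which follows by comparison with an integral.

*Proof of Theorems 1 and 4.* Proposition A.1 and martingale orthogonality give
$$
\mathbb E\Big\|AX_n-\frac1{\sqrt n}\sum_{t<n}\varepsilon_t\Big\|
\le C\Big(\frac1n\sum_{t<n}\|\Theta_t\|^2\Big)^{1/2}+Cn^{-\beta/2}+\mathbb E\|R_n\|.
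$$
The last term is at most $Cn^{1/2-\beta}$, and it vanishes in the synchronous setting.

By (2), $\sum_t\|\Theta_t\|^2\le C/\alpha_n+C\sum_t\tau_t^{2\beta-2}$. The first term is therefore $O(n^{(\beta-1)/2})$ for a polynomial schedule. For a folded schedule, $\alpha_n$ is constant, and that term is $O(n^{\beta-1})$ when $\beta>1/2$.

Now apply Proposition A.2 and the bound $\|A^{-1}\|_\infty\le((1-\gamma)\min_iD_{ii})^{-1}$, and substitute the four values of $\beta$. ∎

### A.1 Proof of Proposition A.1

*Part 1.* The difference $V(Q_t)(s')-V^\star(s')$ is a convex combination of the entries $\Delta_t(s',\cdot)$. Hence $\Delta_{t+1}=(I-\alpha_t\widehat A_t)\Delta_t+\alpha_t\varepsilon_t$ for a bounded random matrix $\widehat A_t$. Both $I-\alpha_tA_t$ and $I-\alpha_t\widehat A_t$ are nonnegative. Their updated rows sum to $1-(1-\gamma)\alpha_t$, and their other rows are identity rows.

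Apply a product of these matrices to the all-ones vector. Its entries stay in $[0,1]$, and an entry last updated at time $u$ is at most $1-(1-\gamma)\alpha_u$. So over a window in which every pair is updated, the product has $\infty$-norm at most $1-(1-\gamma)\min_u\alpha_u$.

By Assumption 1, a window of some fixed length updates every pair with probability at least $1/2$, conditionally on the past. Under synchronous sampling every window does. Stepsizes within such a window are comparable. Multiplying over windows gives $\mathbb E\|\Gamma_{s,t}\|_\infty^p\le Ce^{-c\Lambda_{s,t}}$, and the same holds for the products built from $\widehat A_u$.

Following [Wai19], let $\ell_0=0$ and $\ell_{t+1}=(1-\alpha_t)\ell_t+\alpha_t\varepsilon_t$. Burkholder's inequality and (2) give $\|\ell_t\|_{L^{2p}}\le C\sqrt{\alpha_t}$. Moreover,
$$
e_{t+1}-\ell_{t+1}=(I-\alpha_tA_t)(e_t-\ell_t)+\alpha_t(I-A_t)\ell_t.
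$$
Unrolling and applying Hölder's inequality yields
$$
\|e_t-\ell_t\|_{L^p}\le Ce^{-c\Lambda_{0,t}}+C\sum_{s<t}\alpha_s^{3/2}e^{-c\Lambda_{s,t}}\le C\sqrt{\alpha_t}.
$$
The same argument with $\widehat A_t$ bounds $\Delta_t$.

Finally, $\Delta_{t+1}-e_{t+1}=(I-\alpha_tA_t)(\Delta_t-e_t)+\alpha_tg_t$, where $g_t$ is bounded and vanishes when $\|\Delta_t\|_\infty<\kappa/2$. Markov's inequality with a high moment gives $\|g_t\|_{L^2}\le C\tau_t^{-2}$. By Cauchy–Schwarz and (2), $\sum_k\mathbb E\|\Delta_k-e_k\|\le C\sum_t\|g_t\|_{L^2}\le C$.

*Part 2.* Telescoping gives $\sum_{k=t+1}^n\alpha_kA\Phi_{t+1,k}=I-\Phi_{t+1,n+1}$. Thus
$$
\Theta_t-\Phi_{t+1,n+1}=A\sum_{k=t+1}^n(\alpha_k-\alpha_t)\Phi_{t+1,k}.
$$
Since $|\alpha_k^{-1}-\alpha_t^{-1}|\le C\sum_{t\le u<k}\tau_u^{\beta-1}$, the right side has norm at most
$$
C\alpha_t\sum_{u\ge t}\tau_u^{\beta-1}\sum_{k>u}\alpha_ke^{-c\Lambda_{t,k}}
\le C\alpha_t\sum_{u\ge t}\tau_u^{\beta-1}e^{-c\Lambda_{t,u}}\le C\tau_t^{\beta-1}.
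$$
This proves the first claim. The third follows because $\alpha_t\tau_t^{\beta-1}=c_0/\tau_t$. Telescoping in $t$ gives $\sum_{t<n}\Theta_t=\sum_{k=1}^n\Phi_{0,k}=O(1)$.

*Part 3.* Unrolling the recursion around $A$ gives
$$
\sqrt n\,AF_n=O(1)+\sum_{t=1}^{n-1}AW_t\big\{\eta_t+(\Psi(Y_{t-1})-\Psi(Y_t))e_t\big\}.
$$
The weights are bounded and satisfy $W_t-W_{t+1}=\alpha_t\Theta_{t+1}+(\alpha_t/\alpha_{t+1}-1)W_{t+1}$. Their total variation is therefore $O(\log n)$. Summation by parts turns the terms involving $\Psi$ into
$$
\sum_{t<n}AW_t\Psi(Y_t)(e_{t+1}-e_t)+O(\log n).
$$
Here $e_{t+1}-e_t=\alpha_t(\varepsilon_t-A_te_t)$. By part 2, replacing $AW_t$ by $I$ costs another $O(\log n)$. ∎

### A.2 Proof of Proposition A.2

Generate the infinite trajectory from independent lists of i.i.d. next states, one list for each pair, as in [Bil61]. The values $\xi^i_1,\xi^i_2,\dots$ of $\varepsilon_t(i)$ at successive updates of $i$ are then independent across both indices. They are bounded and centered, with variance $\sigma_i^2=S_{ii}/D_{ii}$.

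Let $\nu_i(t)$ count the updates of $i$ before time $t$, and put $n_i=\lfloor nD_{ii}\rfloor$. Then
$$
\sum_{t<n}\varepsilon_t(i)-\sum_{k\le n_i}\xi_k^i=\sum_{t\ge0}\varepsilon_t(i)\big(\mathbf 1\{t<n\}-\mathbf 1\{\nu_i(t)<n_i\}\big).
$$
This martingale transform has second moment $\sigma_i^2\mathbb E|\nu_i(n)-n_i|$. That is at most $C\sqrt n$ by geometric mixing, and it is zero in the synchronous setting.

For i.i.d. centered scalars of variance $\sigma^2>0$, [Gol10] gives
$$
W_1\Big(\sum_{k\le m}\xi_k,\mathcal N(0,m\sigma^2)\Big)\le\mathbb E|\xi_1|^3/\sigma^2\le\|\xi_1\|_{L^\infty}.
$$
The distance is zero if $\sigma=0$. Couple the coordinates independently, use $|\sqrt{n_i}-\sqrt{nD_{ii}}|\le1$, and divide by $\sqrt n$. ∎

## B Proofs of Theorems 2 and 5

In this appendix, the schedule is arbitrary, all constants are absolute, and $n$ is large.

### B.1 Reduction to Three Scalar Recursions

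On both MDPs, induction gives $Q_t(\pm,1)=Q^\star(\pm,1)$, $Q_t(0,1)\in[11/8,13/8]$ and $Q_t(s,2)\in[0,1]$. Action 1 is therefore always greedy.

Put $x_t=-8\Delta_t(0,1)$ and $y_t=-16\Delta_t(0,2)$, so $x_0=0$ and $y_0=12$. Let $\xi_t$ be independent uniform signs, independent of the actions, with $\xi_t=1$ sending $(0,1)$ to $-$. Then
$$
x_{t+1}=x_t+\alpha_tI_t^x(\xi_t-x_t),\qquad y_{t+1}=y_t+\alpha_tI_t^y(x_t-y_t),\tag{3}
$$
where $I_t^x,I_t^y$ indicate updates of $(0,1)$ and $(0,2)$. Synchronously, both equal one. Asynchronously, $s_t=0$ exactly when $t=0$ or $a_{t-1}=2$. Both indicators are then functions of the actions alone, and $\mathbb EI_t^x\ge1/4$.

For the pair $(-,2)$, put $z_t=-16\Delta_t(-,2)$ on $\mathcal M_1$ and $z_t=-32\Delta_t(-,2)$ on $\mathcal M_2$. Then $z_0>0$ and
$$
z_{t+1}=z_t+\alpha_t\begin{cases}I_t^z(x_t-z_t),&\text{asynchronous},\\(1+\xi_t')x_t-z_t,&\text{synchronous}.\end{cases}
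$$
Here $I_t^z$ indicates an update of $(-,2)$, and the $\xi'_t$ are further independent uniform signs.

Apply (1), and test $W_1$ against linear functions and their absolute values. With all sums over $1\le k\le m$, we get
$$
\Big|\sum\mathbb Ey_k\Big|+\Big|\sum\mathbb Ez_k\Big|+\mathbb E\Big|\sum(x_k-y_k)\Big|+\mathbb E\Big|\sum(x_k-z_k)\Big|\le C\sqrt m\,\delta_m,\tag{4}
$$
$$
\mathbb E\Big|\sum x_k\Big|\le C\sqrt m\,(1+\delta_m).\tag{5}
$$
If the random coefficients $(h,h_0,h_1,\dots)$ are independent of the signs, then symmetry, Khintchine's inequality and Jensen's inequality give
$$
\Big(\mathbb E\Big|h+\sum_th_t\xi_t\Big|\Big)^2\ge c\sum_t(\mathbb E|h_t|)^2.\tag{6}
$$

For $0\le t<k\le n$, write $t\prec k$ if $\Lambda_{t+1,k}\le1/4$. In that case $\prod_{t<u<k}(1-\alpha_u)\ge3/4$. Define
$$
N_t=\#\{k:t\prec k\},\qquad N_k'=\#\{t:t\prec k\},\qquad w_t=\alpha_tN_t.
$$
The first set is an interval starting at $t+1$, and the second is an interval ending at $k-1$. Considering the smallest $t\prec k$ shows that
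$$
\sum_{t\prec k}\alpha_t>1/4\qquad\text{whenever }\Lambda_{0,k}>1/4.\tag{7}
$$

The next proposition says that an accurate schedule must remember a constant fraction of its samples for a long time.

**Proposition B.1.** *Suppose that $\delta_n\le\epsilon$, where $n^{-1/3}\le\epsilon\le n^{-1/6}$. Put $T=\sqrt n/\epsilon$ asynchronously and $T=\epsilon^{-2}$ synchronously. Then $\Lambda_{0,k}>1/4$ for $C\sqrt n\le k\le n$. Moreover, at least $cn$ indices $t<n$ satisfy both $w_t\ge1/16$ and $N_t\ge cT$.*

### B.2 Proof of the Theorems

Let $g_{t,k}$ be the coefficient of $\xi_t$ in $x_k-y_k$. We claim that
$$
g_{t,k}\ge\tfrac12\alpha_tI_t^x\quad\text{if }t\prec k,\qquad\qquad\sum_{t\ge t_0}g_{t,k}\ge0\quad\text{for all }t_0,k.\tag{8}
$$
If $t\prec k$, the coefficient of $\xi_t$ in $x_k$ is at least $\frac34\alpha_tI_t^x$. Its coefficient in $y_k$ is at most $\Lambda_{t+1,k}\alpha_tI_t^x$. This proves the first claim.

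The sum in the second claim equals $x_k-y_k$ when (3) starts from $(0,0)$ with input $\xi_t=\mathbf 1\{t\ge t_0\}$. For that input, $x_k$ is nondecreasing, and $y_k\le x_k$ by induction.

Combining (4), (6) and (8) gives
$$
m\delta_m^2\ge c\sum_{t\prec m}\alpha_t^2(m-t)^2,\qquad m\le n.\tag{9}
$$

For each assertion, let $\epsilon$ be the claimed power of $n$. If $\delta_n>\epsilon$, there is nothing to prove. Otherwise Proposition B.1 applies. Discarding the earlier half of its indices leaves a set $G_\star\subset[cn,n)$ of size at least $cn$.

*Part 1.* Here $\epsilon=\sqrt{T/n}$ in both settings. Summing (9) gives
$$
\sum_{cn\le m\le n}m\delta_m^2\ge c\sum_{t\in G_\star}\alpha_t^2N_t^3=c\sum_{t\in G_\star}w_t^2N_t\ge cnT.
$$
Hence some $m\in[cn,n]$ has $\delta_m^2\ge cT/n$.

*Part 2.* Again $\epsilon=\sqrt{T/n}$. For $t\in G_\star$, monotonicity gives $N_n'\ge N_t\ge cT$. Both $\alpha_t$ and $n-t$ are nonincreasing in $t$. Chebyshev's sum inequality and (7) therefore give $\sum_{t\prec n}\alpha_t(n-t)\ge N_n'/8$. By Cauchy–Schwarz and (9), $n\delta_n^2\ge cN_n'\ge cT$.

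*Part 3.* Here $\epsilon=T/n$ in both settings. Take $t\in G_\star$ and halve the interval $[t+1,t+N_t]$. One half $[k_1,k_2]$ satisfies $k_2-k_1\ge cT$ and $\Lambda_{k_1,k_2}\le1/8$.

Since $\Lambda_{0,k_1}>1/4$, there is a largest $t_0<k_1$ with $\Lambda_{t_0,k_1}>1/8$. For every $k\in[k_1,k_2]$, we have $t_0\prec k$ and $\Lambda_{t_0,k}>1/8$. Use the first part of (8) for these $k$ and the second part for all other $k$. This gives
$$
\sum_{u=t_0}^{n-1}\mathbb E\sum_{k\le n}g_{u,k}\ge\frac18\sum_{k=k_1}^{k_2}\Lambda_{t_0,k}\ge cT.
$$
By (4), (6) and Cauchy–Schwarz, $n\delta_n^2\ge cT^2/n$. ∎

### B.3 Proof of Proposition B.1

**Many samples carry weight.** Given the actions, every $x_t$ has mean zero. Hence $\mathbb Ey_k=12\,\mathbb E\prod_{u<k}(1-\alpha_uI_u^y)$. This is nonnegative, and it is at least $9$ when $\Lambda_{0,k}\le1/4$. By (4), at most $C\sqrt n$ indices $k\le n$ have $\Lambda_{0,k}\le1/4$. This proves the first assertion.

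By (7),
$$
\sum_{t<n}w_t=\sum_{k\le n}\sum_{t\prec k}\alpha_t\ge n/8.
$$
The coefficient of $\xi_t$ in $\sum_{k\le n}x_k$ is at least $\frac34w_tI_t^x$. Thus (5) and (6) give $\sum_tw_t^2\le Cn$. Let $G=\{t<n:w_t\ge1/16\}$. Then $n/16\le\sum_{t\in G}w_t\le\sqrt{Cn|G|}$, so $|G|\ge cn$.

**The asynchronous case.** The event $I_u^z=1$ is the disjoint union, over $t<u$, of the events
$$
\{I_t^x=1,\ \xi_t=1,\ a_{t+1}=\dots=a_{u-1}=1,\ a_u=2\}.
$$
The event indexed by $t$ has probability at least $2^{-(u-t)}/8$. On it, $x_u=(1-\alpha_t)x_t+\alpha_t$, and $x_t$ has conditional mean zero. Therefore
$$
\mathbb E[I_u^zx_u]\ge\frac18\sum_{t<u}2^{-(u-t)}\alpha_t.\tag{10}
$$
Since $z_0>0$,
$$
z_k\ge\sum_{u<k}\alpha_uI_u^zx_u\prod_{u<l<k}(1-\alpha_lI_l^z).
$$
On $\{I_u^z=1\}$ we have $s_{u+1}=0$. By the Markov property, the conditional mean of the product given $\mathcal F_u$ is a nonnegative constant on this event. It is at least $3/4$ when $u\prec k$. Summing over $k\le n$ and using (4) and (10), we obtain
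$$
\sum_{t<u<n}2^{-(u-t)}\alpha_tw_u\le C\sqrt n\,\epsilon=Cn/T.
$$
At least half of the indices $t\in G$ are followed by another member of $G$ within distance $4n/|G|\le C$. The stepsizes at these indices therefore sum to at most $Cn/T$. At least half of them satisfy $\alpha_t\le C/T$, and hence $N_t=w_t/\alpha_t\ge cT$.

**The synchronous case.** The coefficient of $\xi_u'$ in $\sum_{k\le n}(z_k-x_k)$ depends only on $\xi$. Its absolute value is at least $\frac34w_u|x_u|$. If $\Lambda_{0,u}>1/4$, then (6), (7) and Cauchy–Schwarz give
$$
(\mathbb E|x_u|)^2\ge c\sum_{t\prec u}\alpha_t^2\ge c/N_u'.
$$
Apply (6) to the signs $\xi'$ and use (4). This yields
$$
\sum_{u\in G,\ u\ge C\sqrt n}1/N_u'\le Cn\epsilon^2=Cn/T.
$$
So there is a set $G'\subset G$ of size at least $c_1n$ on which $N'_u\ge B:=\lfloor c_2T\rfloor$.

Partition $[0,n)$ into at most $2n/B$ blocks of length at most $B$. If $t<u$ lie in one block and $u\in G'$, then $t\prec u$, so $N_t\ge u-t$. Delete the last $\lfloor c_1B/4\rfloor$ members of $G'$ in each block, or all of them if there are fewer. At least $c_1n/2$ indices remain. Each has $N_t\ge\lfloor c_1B/4\rfloor\ge cT$. ∎

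## C Proofs of Theorems 3 and 6

The schedule is now polynomial, and constants may depend on the instance. We retain the notation of Appendix A. Put $U_n=A(F_n-\mathbb EF_n)$ and $J_t=\mathbb E\eta_t\eta_t^\top$.

**Proposition C.1.** *We have $J_t=S+O(\alpha_t)$ and $\mathbb E[\zeta_te_te_t^\top\zeta_t^\top]=\alpha_t(\mathcal Y+o(1))$. Moreover,*
$$
\mathbb ER_n=\frac1{\sqrt n}\sum_{t<n}\alpha_t(v+O(\alpha_t)),\qquad
\operatorname{Cov}M_n=S+\frac{\mathcal X+o(1)}{n\alpha_n}+\frac1n\sum_{t=1}^{n-1}(J_t-S).
$$

**Proposition C.2.** *We have $\mathbb E\|R_n-\mathbb ER_n\|^2\le Cn^{-1}\sum_{t<n}\alpha_t^2$. If $U$ is a subvector of $U_n$, and the covariance matrix $\Sigma$ has eigenvalues in a fixed compact subset of $(0,\infty)$, then*
$$
W_1(U,\mathcal N(0,\Sigma))\le C\big(\|\operatorname{Cov}U-\Sigma\|+n^{-1/2}\log n\big).
$$

### C.1 Proof of the Theorems

Let $\mathsf N$ be the set of noisy pairs. Up to constant factors and an additive $O(n^{-1/2})$, the distance $\delta_n$ equals
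$$
\|\mathbb EAF_n\|+\sum_{j\notin\mathsf N}\mathbb E|U_n(j)|+W_1\big(U_n|_{\mathsf N},\mathcal N(0,S|_{\mathsf N})\big).\tag{11}
$$
The upper bound is the triangle inequality. For the lower bound, $\|\mathbb EAF_n\|\le W_1(AF_n,AZ_\infty)$. Hence $W_1(U_n,AZ_\infty)\le2W_1(AF_n,AZ_\infty)$, and we project onto coordinates.

Propositions A.1 and C.2 give $\|U_n-M_n\|_{L^2}\le C\epsilon_n$. Here $\epsilon_n=n^{-\beta}$ for asynchronous sampling with $\beta<1/2$, and $\epsilon_n=n^{-1/2}\log n$ otherwise. In particular, $\operatorname{Cov}U_n=\operatorname{Cov}M_n+O(\epsilon_n)$.

We need three structural facts.

**(a)** We have $\mathcal X_{jj}=\sum_iS_{ii}\int_0^\infty(e^{-As})_{ji}^2\,ds$. The off-diagonal entries of $-A$ are $\gamma D_{jj}P^\star_{ji}\ge0$. Thus $\mathcal X_{jj}>0$ exactly when a $P^\star$-path, possibly of length zero, leads from $j$ to a noisy pair. In the synchronous setting, $\mathcal Y_{jj}>0$ requires a successor $k$ of $j$ with $\mathcal X_{kk}>0$, and so implies $\mathcal X_{jj}>0$.

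**(b)** Under asynchronous sampling, a leak from $j$ to $i=(s,\pi^\star(s))$ implies $\mathcal Y_{jj}>0$. To see this, note that $\mathbf u_i\in\mathcal R$, so $\mathcal Y_{jj}\ge c\,\mathbb E_{\bar\mu}(\zeta_1)_{ji}^2$. Suppose that this vanishes. With $y=(j,s)$, we have $(A_t)_{ji}=-\gamma\mathbf 1\{Y_t=y\}$. Along every possible transition, therefore,
$$
\gamma\big(\mathbf 1\{Y_t=y\}-\bar\mu(y)\big)=\Psi_{ji}(Y_{t-1})-\Psi_{ji}(Y_t).
$$
Summing over an excursion from $y$ shows that every return time equals $1/\bar\mu(y)$. Aperiodicity forces $\bar\mu(y)=1$, contradicting $\mu(i)>0$.

**(c)** Suppose that sampling is synchronous and $\mathcal Y_{jj}=0$ for every silent $j$. Then $\zeta_t\mathcal R\subset\operatorname{span}\{\mathbf u_i:i\in\mathsf N\}\subset\mathcal R$. So every $A_t$ preserves $\mathcal R$, and $e_t-\Gamma_{0,t}e_0\in\mathcal R$. For every $k$ with $\mathcal Y_{kk}=0$, it follows that $(\zeta_te_t)_k=(\zeta_t\Gamma_{0,t}e_0)_k$. These variables have summable $L^4$ norms.

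We now estimate the three terms of (11).

**The mean.** By Propositions A.1 and C.1, this term has order $n^{1/2-\beta}$ if $v\ne0$. It is $O(n^{-1/2}\log n)$ in the synchronous setting, and also when $v=0$ and $\beta\ge1/2$.

**Silent coordinates.** Without a leak, the silent rows of $A$ and $A_t$ involve only silent coordinates. Those coordinates of $e_t$ receive no noise and agree with those of $\Gamma_{0,t}e_0$. Their contribution is $O(n^{-1/2})$.

For any silent $j$, Proposition C.1 and Burkholder's inequality give
$$
\|M_n(j)\|_{L^2}^2=\frac{\mathcal X_{jj}+o(1)}{n\alpha_n}+\frac1n\sum_t\|(\zeta_te_t)_j\|_{L^2}^2,
$$
$$
\|M_n(j)\|_{L^4}^2\le Cn^{\beta-1}+\frac Cn\sum_t\|(\zeta_te_t)_j\|_{L^4}^2.
$$
Suppose that the MDP leaks. Let $\sigma_n=n^{(\beta-1)/2}$ in the situation of (c), and $\sigma_n=n^{(\beta-1)/2}+n^{-\beta/2}$ otherwise. Every silent $j$ has $\|M_n(j)\|_{L^4}\lesssim\sigma_n$. By (a), (b) and Proposition C.1, at least one has $\|M_n(j)\|_{L^2}\gtrsim\sigma_n$.

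Hölder's inequality gives $\mathbb E|M|\ge\|M\|_{L^2}^3/\|M\|_{L^4}^2$. Since $\epsilon_n=o(\sigma_n)$, the silent coordinates contribute exactly order $\sigma_n$.

**Noisy coordinates.** Propositions C.1 and C.2 bound this term by $C(n^{\beta-1}+n^{-\beta}+n^{-1/2}\log n)$. If sampling is synchronous and $\mathcal Y=0$, fact (c) removes $n^{-\beta}$.

For a lower bound, apply Proposition C.2 to one noisy coordinate $i$, with $\Sigma=\operatorname{Var}U_n(i)$. The distance between centered scalar Gaussians is $\sqrt{2/\pi}$ times the difference of their standard deviations. The term is therefore at least
$$
c\,|\operatorname{Var}U_n(i)-S_{ii}|-Cn^{-1/2}\log n.
$$
For $\beta>1/2$, this has order $n^{\beta-1}$, because $\mathcal X_{ii}>0$.

In the synchronous setting, $Y_t$ is independent of $e_t$. The cross terms in $J_t$ are then linear in $\mathbb Ee_t=\Phi_{0,t}e_0=o(\alpha_t)$, so $J_t-S=\alpha_t(\mathcal Y+o(1))$. In the second case of Theorem 6, some noisy $i$ has $\mathcal Y_{ii}>0$. This gives a lower bound of order $n^{-\beta}$ for $\beta<1/2$. For $\beta\ge1/2$, we already have $n^{-\beta}\le\sigma_n$.

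Substituting these estimates in (11) proves every case. Each claimed lower bound dominates the additive errors of order $n^{-1/2}\log n$. ∎

### C.2 Proof of Proposition C.1

Let $f_t$ be a fixed scalar function of $(Y_{t-1},Y_t)$, with stationary mean $\bar f$. Then
$$
\mathbb E[(f_t-\bar f)e_t]=O(\alpha_t),\qquad\mathbb E[(f_t-\bar f)e_te_t^\top]=O(\alpha_t^{3/2}).\tag{12}
$$
To prove this, write $e_t$ and $e_te_t^\top$ as their initial values plus sums of increments. The increments at time $s$ are $\mathcal F_s$-measurable, with $L^1$ norms $O(\alpha_s)$ and $O(\alpha_s^{3/2})$. Now use $|\mathbb E[f_t-\bar f\mid\mathcal F_s]|\le Ce^{-c(t-s)}$ and sum over $s<t$.

By (12), $\mathbb Ee_{t+1}=(I-\alpha_tA)\mathbb Ee_t+O(\alpha_t^2)$. Then (2) gives $\mathbb Ee_t=O(\alpha_t)$, so $\mathbb E[f_te_t]=O(\alpha_t)$. Together with mixing and Proposition A.1, this proves the formula for $\mathbb ER_n$ and the bound $J_t=S+O(\alpha_t)$.

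Expanding the update and using (12) shows that $\Omega_t=\mathbb Ee_te_t^\top$ satisfies
$$
\Omega_{t+1}=(I-\alpha_tA)\Omega_t(I-\alpha_tA)^\top+\alpha_t^2(S+o(1)).\tag{13}
$$
The sequence $\alpha_t\mathcal X$ also satisfies (13), since $A\mathcal X+\mathcal XA^\top=S$ and $\alpha_{t+1}-\alpha_t=o(\alpha_t^2)$. By unrolling and (2), any two solutions differ by $o(\alpha_t)$. Thus $\Omega_t/\alpha_t\to\mathcal X$, and (12) gives the assertion about $\mathcal Y$.

Next, let $\Xi_n=\sum_{t<n}\Phi_{t+1,n}S\Phi_{t+1,n}^\top$. We have $\Xi_n=O(1/\alpha_n)$ and $\Xi_{n+1}=(I-\alpha_nA)\Xi_n(I-\alpha_nA)^\top+S$. Hence $\alpha_n^2\Xi_n$ satisfies (13), and $\alpha_n\Xi_n\to\mathcal X$. Since $\sum_{t<n}\tau_t^{2\beta-2}=o(n^\beta)$, Proposition A.1 and Cauchy–Schwarz give
$$
\sum_{t<n}\Theta_tS\Theta_t^\top=(\mathcal X+o(1))/\alpha_n.
$$

Finally, expand $\operatorname{Cov}M_n=n^{-1}\sum_t(I-\Theta_t)J_t(I-\Theta_t)^\top$. The terms $\Theta_tS$ and $S\Theta_t^\top$ contribute $O(1/n)$, because $\sum_t\Theta_t=O(1)$. Terms containing both $\Theta_t$ and $J_t-S$ contribute $O(n^{-1}\log n)$. Both errors are $o(1/(n\alpha_n))$. ∎

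### C.3 Proof of Proposition C.2

We use the resampling method of [Cha08], which [Liu26b, BMNS26] apply to independent samples.

Let $Y_0=\omega_0$ and $Y_t=\omega_t(Y_{t-1})$. Here the $\omega_t$, $t\ge1$, are independent random maps whose values at different $y$ are independent draws from the transition law at $y$. Two trajectories driven by the same maps move independently until they meet, and agree afterwards. By mixing on a finite state space, their meeting time has a geometric tail.

A superscript $s$ means that $\omega_s$ is replaced by an independent copy, and $\mathcal D_sF=F-F^s$. Thus $\mathbb P(Y_u\ne Y_u^s)\le Ce^{-c(u-s)}$ for $u\ge s$.

**First differences.** We have
$$
\mathcal D_se_{u+1}=(I-\alpha_uA_u)\mathcal D_se_u+O(\alpha_u)\mathbf 1\{Y_u\ne Y_u^s\}.
$$
Unrolling and applying Hölder's inequality gives $\|\mathcal D_se_k\|_{L^p}\le C\alpha_se^{-c\Lambda_{s,k}}$ for $k>s$. The same argument gives the same bound for $\mathcal D_s\Gamma_{s,k}$. Summing with (2), we obtain
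$$
\|\mathcal D_sU\|_{L^p}\le Cn^{-1/2},\qquad\|\mathcal D_sR_n\|_{L^2}\le Cn^{-1/2}\alpha_s.\tag{14}
$$
The Efron–Stein inequality now proves the assertion about $R_n$.

**Second differences.** Let $s<t$. For $k\le t$, we have $\mathcal D_s\mathcal D_te_k=0$. On the event $\{Y_{t-1}=Y_{t-1}^s\}$, for $k>t$,
$$
\mathcal D_s\mathcal D_te_k=(\mathcal D_t\Gamma_{t,k})(\mathcal D_se_t).
$$
On the complementary event, use (14) and Hölder's inequality. This gives
$$
\|\mathcal D_s\mathcal D_tU\|_{L^4}\le Cn^{-1/2}\big(\alpha_se^{-c\Lambda_{s,t}}+e^{-c(t-s)}\big).
$$
By (2), summing over either index yields
$$
\max_s\sum_{t\ne s}\|\mathcal D_s\mathcal D_tU\|_{L^4}\le Cn^{-1/2}.\tag{15}
$$

**Stein's method.** Let $m_t=\mathbb E[\mathcal D_tU\mid\omega_0,\dots,\omega_t]$, so that $U=\sum_tm_t$. Define
$$
\mathcal K=\sum_tm_t\,\mathbb E[\mathcal D_tU\mid\omega_0,\dots,\omega_{n-1}]^\top.
$$
The variable $U^t$ does not involve $\omega_t$, and $m_t$ integrates to zero over $\omega_t$. Hence $m_t$ is orthogonal to every function of $U^t$. In particular, $\mathbb E\mathcal K=\operatorname{Cov}U$.

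For $s\ne t$, conditional Jensen bounds the $L^4$ norm of $\mathcal D_s$ applied to either factor of the $t$-th summand by $\|\mathcal D_s\mathcal D_tU\|_{L^4}$. The summand $t=s$ has $L^2$ norm $O(1/n)$. Thus (14) and (15) give $\|\mathcal D_s\mathcal K\|_{L^2}\le C/n$. By Efron–Stein, $\mathbb E\|\mathcal K-\operatorname{Cov}U\|\le Cn^{-1/2}$.

We use the following standard smoothing lemma, as stated in [Liu26b, Lemma D.4]. For a $1$-Lipschitz $h$ and $0<\theta\le1/2$, there are smooth functions $h_\theta,\psi$ satisfying
$$
\langle\Sigma,\nabla^2\psi(x)\rangle-x^\top\nabla\psi(x)=h_\theta(x)-\mathbb Eh_\theta(Z),\qquad Z\sim\mathcal N(0,\Sigma),
$$
with $|h_\theta-h|\le C\theta$, $\|\nabla^2\psi\|\le C$ and $\|\nabla^3\psi\|\le C(1+|\log\theta|)$.

Take $\theta=n^{-1/2}$. Orthogonality, Taylor's formula and (14) give
$$
\mathbb E[U^\top\nabla\psi(U)]=\sum_t\mathbb E\big[m_t^\top(\nabla\psi(U)-\nabla\psi(U^t))\big]
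=\mathbb E\langle\mathcal K,\nabla^2\psi(U)\rangle+O(n^{-1/2}\log n).
$$
Therefore $|\mathbb Eh(U)-\mathbb Eh(Z)|\le C\,\mathbb E\|\mathcal K-\Sigma\|+Cn^{-1/2}\log n$. Taking the supremum over $h$ completes the proof. ∎
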